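# A Min-Cut Law for the Separation Capacity of Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the separation capacity of a pooling-free scattering network with nonlinearity $z^d$ can be made with a prescribed number $L$ of filters. For depth $n$ and signals of length $M$ with $s$ nonzero entries, the maximum equals, up to factors depending only on $d$ and $n$, the smallest of $n+1$ explicit numbers, one for each level at which the network can be cut. When $L$ and $s$ grow and one of these numbers is of smaller order than the others, the capacity is asymptotic to four times that number. Every level can be the bottleneck, so the capacity can be polynomially smaller than both the number of outputs and the number of available polynomials. The order of the capacity is also determined for Fourier-sparse signals and for generic polynomially parametrized sets.

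## 1 Introduction

Scattering networks [14, 17] compute features by passing a signal through a tree of convolutions and pointwise nonlinearities. A linear classifier acting on these features is only as rich as the function space they span, and Cover's separation capacity [2] measures this richness. Häberle and Bölcskei studied this quantity for scattering networks in [5] and extended it to low-dimensional datasets in [6]. In [7] they posed the problem of choosing the filters so as to maximize it. The networks of [7] have no pooling, use the nonlinearity $z^d$, and apply the same $L$ filters in every layer. The data are sparse signals or polynomially parametrized rectifiable sets in $\mathbb C^M$.

The bounds of [7] leave the value of the maximum open. The upper bounds add up the contributions of individual nodes. On sparse signals at depth $n\ge2$, and for filters of full spectral support, they have the order of the number $L^nM$ of outputs. The lower bounds involve only the first layer and rest on the conditioning of certain matrices. On $s$-sparse signals they never exceed $2\binom{s-1+d}{d}$. We ask for the maximum at a given depth and for an arbitrary number of filters.

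We make three contributions. First, for signals that are $s$-sparse in the standard basis, or in almost any frame, we show that the maximal capacity has the order of $\min\{N_0,\dots,N_n\}$, uniformly in $L$, $M$, and $s$, where
$$
N_0=\binom{s-1+d^n}{d^n},\qquad N_k=L^k\binom{M-1+d^{n-k}}{d^{n-k}},\quad 1\le k\le n. \tag{1.1}
$$
Analogous laws hold for the Fourier basis and for generic polynomial parametrizations. Second, we find the leading constant whenever one number in (1.1) is of smaller order than the others. For $d=n=2$ and $L,s\to\infty$, the capacity is then
$$
(4+o(1))\min\{s^4/24,\ LM^2/2,\ L^2M\}.
$$
With $s=M$ and $L\sim M^{3/2}$, this is $(2+o(1))M^{7/2}$, although the number of outputs and the number of quartic forms both have order $M^4$. Third, for the standard and Fourier bases we determine, up to logarithmic factors, how many filters are needed to reach exactly the largest capacity possible at depth $n$. Our constants depend on $d$ and $n$, and we do not determine the leading constant when the two smallest numbers in (1.1) are comparable.

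The lower bounds start from the trace-ratio inequality used in [7, Corollary 2.9.2]. The idea of comparing a generic rank with a minimal cut through moments comes from the theory of tensor networks [3, 8, 9]. The tensors there have independent or unrestricted entries, whereas a node here has only $M$ parameters, and the same parameters recur across branches and layers. Bottlenecks for fully connected polynomial networks were studied in [11], for the variety swept out by all weights. The linear independence results of [12, 15] let the degree of the nonlinearity grow with the number of features, while our degree is fixed.

Section 2 bounds the rank of a network layer on a general dataset. Section 3 turns these bounds into capacity laws for sparse signals and for rectifiable sets. Appendix A collects the standard estimates we use.

**Notation.** Fix $d\ge2$ and $n\ge1$, and put $D=d^n$ and $m_k=d^{n-k}$. The letters $c,C$ denote positive constants depending only on $d$ and $n$, and $a\asymp b$ means $cb\le a\le Cb$. We write $\mathbb Z_M=\mathbb Z/M\mathbb Z$ and view tensors of order $N$ as functions on $\mathbb Z_M^N$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Gaussian variables are complex, centered, and circularly symmetric.

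## 2 Rank computations on scattering trees

We first linearize the network and read off one upper bound for each level of the tree. We then estimate two moments for Gaussian filters and obtain a lower bound of the same form.

Let $\Lambda=\{1,\dots,L\}$ and $\chi,g_1,\dots,g_L\in\mathbb C^M$. Set $U[\lambda]f=(f*g_\lambda)^d$, with cyclic convolution and pointwise powers. For a word $q=(\lambda_1,\dots,\lambda_k)$, set $U[q]=U[\lambda_k]\cdots U[\lambda_1]$. The scattering network of depth $n$ is
$$
\Phi(f)=\big((U[q]f)*\chi\big)_{q\in\Lambda^k,\ 0\le k\le n}.
$$
The frame condition of [7] holds whenever $\widehat\chi$ has no zeros.

From now on every signal is represented by its unitary DFT. With $\gamma_\lambda=M^{1/(2d)}\widehat{g_\lambda}$, we have $U[\lambda]x=T_\lambda x^{\otimes d}$, where
$$
(T_\lambda X)(r)=\sum_{j_1+\dots+j_d=r}\gamma_\lambda(j_1)\cdots\gamma_\lambda(j_d)\,X(j).
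$$
Hence $U[q]x=T_qx^{\otimes d^k}$ with $T_q=T_{\lambda_k}T_{\lambda_{k-1}}^{\otimes d}\cdots T_{\lambda_1}^{\otimes d^{k-1}}$. The empty word gives the identity, and
$$
T_{pu}=T_u\,T_p^{\otimes m_k},\qquad p\in\Lambda^k,\ u\in\Lambda^{n-k}. \tag{2.1}
$$

**Definition 2.1 (Layer rank).** For $\mathcal A\subseteq\mathbb C^M$, let $Y_n(\mathcal A)=\operatorname{span}\{x^{\otimes d^n}:x\in\mathcal A\}$. We denote by $r_n(\mathcal A)$ the rank of $(T_q)_{q\in\Lambda^n}$ on $Y_n(\mathcal A)$, and by $R_n(\mathcal A)$ its maximum over all choices of $L$ filters. The same definitions apply to the layers $0,\dots,n-1$.

Thus $r_n(\mathcal A)$ is the dimension of the space of functions on $\mathcal A$ spanned by the components of the maps $U[q]$, $q\in\Lambda^n$. It is the rank of a matrix that depends polynomially on the filters, so $r_n(\mathcal A)=R_n(\mathcal A)$ for almost every choice of filters.

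**Lemma 2.2 (Cuts).** *Suppose that all $x\in\mathcal A$ are supported in $H\subseteq\mathbb Z_M$, and let $H_k$ be the $d^k$-fold sumset of $H$. Then*
$$
R_n(\mathcal A)\le\min\Big\{\dim Y_n(\mathcal A),\ \min_{0\le k\le n}L^k\binom{|H_k|-1+m_k}{m_k}\Big\}.
$$

*Proof.* By (2.1), $(T_q)_{q\in\Lambda^n}$ factors through $(T_p^{\otimes m_k})_{p\in\Lambda^k}$. The latter sends $x^{\otimes D}$ to $((U[p]x)^{\otimes m_k})_p$, a tuple of $L^k$ symmetric tensors supported in $H_k^{m_k}$. ∎

For the lower bounds, let all $\gamma_\lambda(j)$ be independent standard Gaussians. Let $\Sigma$ be a positive semidefinite operator whose range consists of symmetric tensors of order $D$. For $p\in\Lambda^k$ and $Q\subseteq\Lambda^k$, put
$$
G_p=\Sigma^{1/2}(T_p^{\otimes m_k})^{\mathsf H}\,T_p^{\otimes m_k}\Sigma^{1/2},\qquad G_Q=\frac1{|Q|}\sum_{p\in Q}G_p .
$$
The rank of $G_Q$ is the rank of $(T_p^{\otimes m_k})_{p\in Q}$ on the range of $\Sigma$. Since $(\operatorname{Tr}G_Q)^2\le\operatorname{rank}(G_Q)\operatorname{Tr}G_Q^2$, some realization satisfies
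$$
\operatorname{rank}G_Q\ \ge\ \frac{(\mathbb E\operatorname{Tr}G_Q)^2}{\mathbb E\operatorname{Tr}G_Q^2}. \tag{2.2}
$$

To compute these moments, we describe tensor products of the $T_p$ by forests. Let $T=T_{p_1}\otimes\dots\otimes T_{p_b}$, where the words have a common length $k\ge1$. Take $b$ complete $d$-ary trees of height $k$, and number their leaves $1,\dots,N$, where $N=bd^k$. A vertex $v$ of height $h<k$ in the $i$th tree has as its *label* $\lambda(v)$ the $(h+1)$th letter of $p_i$. Let $\mathbf 1_v\in\mathbb Z^N$ be the indicator of the leaves at or below $v$, and put $j_v=\mathbf 1_v\cdot j$ for $j\in\mathbb Z_M^N$. Then
$$
(TX)(r)=\sum_{j:\ (j_v)_{v\text{ root}}=r}X(j)\prod_{v\text{ not a root}}\gamma_{\lambda(v)}(j_v). \tag{2.3}
$$

**Lemma 2.3 (Averaging over the first filter).** *Let $T=T_u^{\otimes b}$ act on tensors of order $N\le D$, and suppose that the first letter $\lambda$ of $u$ does not recur in $u$. There are functions $\Delta(j)\ge0$ of the other filters in $u$, with $\mathbb E\Delta(j)\ge1$ and $\mathbb E\Delta(j)^4\le C$, such that for all symmetric $X$,*
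$$
\mathbb E_{\gamma_\lambda}\|TX\|^2=\sum_j\Delta(j)|X(j)|^2 .
$$

*Proof.* By (2.3), $(TX)(r)=\sum_j\gamma_\lambda(j_1)\cdots\gamma_\lambda(j_N)\Gamma_r(j)X(j)$. For each $j$, the factor $\Gamma_r(j)$ vanishes for all but one $r$, and for that $r$ it is a monomial with coefficient one in the other filters. As $X$ is symmetric, we may replace $\Gamma_r$ by its symmetrization. Wick's formula (A.1) gives the asserted identity with
$$
\Delta(j)=\frac1{N!}\sum_r\Big|\sum_{\sigma\in S_N}\Gamma_r(j\circ\sigma)\Big|^2 .
$$
On expanding the square, all terms have nonnegative expectation, and each of the $N!$ nonzero diagonal terms has expectation at least one. So $\mathbb E\Delta(j)\ge1$. Also, $\Delta(j)$ is at most a sum of $N!$ squared moduli of monomials of bounded degree, which bounds its moments. ∎

The next lemma reduces the second moment of a layer to that of single paths. Write $p\sim p'$ if the two words have the same set of letters.

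**Lemma 2.4 (Pairs of paths).** *Let $1\le k\le\min\{n,L\}$, and let $Q$ consist of the words of length $k$ with distinct letters. Put $\omega_i=\mathbb E\operatorname{Tr}G_{(1,\dots,i)}^2$ for $0\le i\le k$. Then $\mathbb E\operatorname{Tr}G_Q\ge\operatorname{Tr}\Sigma$, and*
$$
\mathbb E\operatorname{Tr}G_Q^2\le\frac1{|Q|^2}\sum_{\substack{p,p'\in Q\\ p\sim p'}}\mathbb E\operatorname{Tr}(G_pG_{p'})+C\sum_{i=0}^{k-1}\frac{\omega_i}{L^i}\le C\sum_{i=0}^{k}\frac{\omega_i}{L^i}. \tag{2.4}
$$

*Proof.* The first claim follows by applying Lemma 2.3 to the columns of $\Sigma^{1/2}$.

Let $p\not\sim p'$. Write $p=p_0u$, where $p_0$ is the longest prefix of $p$ all of whose letters occur in $p'$. Write $p'=p_0'u'$ in the same way. The lengths $i,i'$ of $p_0,p_0'$ are less than $k$. The first letter of $u$ occurs nowhere else in $p$ or $p'$, and the same holds for the first letter of $u'$. We have
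$$
\operatorname{Tr}(G_pG_{p'})=\big\|T_u^{\otimes m_k}K\,(T_{u'}^{\otimes m_k})^{\mathsf H}\big\|_F^2,\qquad K=T_{p_0}^{\otimes m_i}\,\Sigma\,(T_{p_0'}^{\otimes m_{i'}})^{\mathsf H}.
$$
The rows and columns of $K$ are symmetric tensors. By Lemma 2.3, averaging over the first filters of $u$ and $u'$ turns this expression into
$$
\sum_{j,j'}\Delta(j)\Delta'(j')|K(j,j')|^2 .
$$
By Hölder's inequality and (A.2), each summand has expectation at most $C\,\mathbb E|K(j,j')|^2$. Hence
$$
\mathbb E\operatorname{Tr}(G_pG_{p'})\le C\,\mathbb E\|K\|_F^2=C\,\mathbb E\operatorname{Tr}(G_{p_0}G_{p_0'})\le C(\omega_i+\omega_{i'}).
$$
Given $p'$, at most $k^iL^{k-i}$ words $p$ have prefix length $i$, and $|Q|\ge cL^k$. The proportion of pairs with a given $i$ is therefore at most $CL^{-i}$, and likewise for $i'$. This proves the first inequality in (2.4). The second holds because there are $k!\,|Q|$ pairs $p\sim p'$, each with $\mathbb E\operatorname{Tr}(G_pG_{p'})\le\omega_k$. ∎

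For single paths we need the energy of the data to be distributed over many frequencies.

**Definition 2.5 (Spread).** A random vector $x\in\mathbb C^M$ is *$P$-spread* if the numbers $w_j=\mathbb E|x(j)|^2$ satisfy
$$
\sum_jw_j=1,\qquad w_j\le1/P,\qquad \mathbb E|x(j)|^{4D}\le(2D)!\,w_j^{2D}.
$$

The last condition holds if each coordinate is Gaussian.

Return to the forest in (2.3). A *pairing* is a permutation $\pi$ of its vertices that fixes the roots and preserves labels. For every non-leaf $v$, put
$$
a_v=\mathbf 1_{\pi v}-\sum_{v'\text{ child of }v}\mathbf 1_{\pi v'},
$$
and let $\mathcal L_\pi=\{j\in\mathbb Z_M^N:a_v\cdot j=0\text{ for all non-leaves }v\}$. Define $j^\pi$ by $j^\pi_i=j_{\pi i}$ for leaves $i$. The equations $j'_v=j_{\pi v}$ hold for all vertices exactly when $j\in\mathcal L_\pi$ and $j'=j^\pi$. In particular, $j\mapsto j^\pi$ is a bijection from $\mathcal L_\pi$ onto $\mathcal L_{\pi^{-1}}$. Wick's formula gives
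$$
\mathbb E\langle TX,TX'\rangle=\sum_\pi\sum_{j\in\mathcal L_\pi}X(j)\overline{X'(j^\pi)}. \tag{2.5}
$$
Let $A_k$ be the number of automorphisms of the complete rooted $d$-ary tree of height $k$.

**Lemma 2.6 (Single paths).** *Let $x,y$ be identically distributed and $P$-spread, with $(x,y)$ independent of the filters. Let $p$ be any word of length $k\in\{1,\dots,n\}$, possibly with repeated letters, and put $\ell=d^k$. Then*
$$
\mathbb E\|U[p]x\|^2\ge A_k\,\mathbb E\|x\|^{2\ell}-C/P, \tag{2.6}
$$
$$
\mathbb E|\langle U[p]x,U[p]y\rangle|^2\le A_k^2\,\mathbb E|\langle x,y\rangle|^{2\ell}+C/P, \tag{2.7}
$$
$$
\mathbb E|\langle U[p]x,U[p]y\rangle|^{2m_k}\le C\big(\mathbb E|\langle x,y\rangle|^{2D}+P^{-m_k}\big). \tag{2.8}
$$

*Proof.* We first show that a pairing with all $a_v=0$ is an automorphism of the forest. Counting leaves and using induction on the height shows that $\pi v$ has at least as many leaves below it as $v$. Summing over $v$ forces equality, so $\pi$ preserves heights. The identity $a_v=0$ then says that $\pi$ maps the children of $v$ to those of $\pi v$.

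Apply (2.5), for fixed $x,y$, to
$$
T=T_p\otimes T_p,\qquad X=x^{\otimes\ell}\otimes y^{\otimes\ell},\qquad X'=y^{\otimes\ell}\otimes x^{\otimes\ell}.
$$
Each of the $A_k^2$ automorphisms fixing the roots contributes $|\langle x,y\rangle|^{2\ell}$. Hence
$$
\mathbb E_\gamma|\langle U[p]x,U[p]y\rangle|^2\le A_k^2|\langle x,y\rangle|^{2\ell}+\varepsilon, \tag{2.9}
$$
where
$$
\varepsilon=\sum_{\pi\text{ not an automorphism}}\Big(\sum_{j\in\mathcal L_\pi}|X(j)|^2+\sum_{j\in\mathcal L_{\pi^{-1}}}|X'(j)|^2\Big).
$$
Since $\ell m_k=D$, Hölder's inequality bounds the $L^{m_k}$-norms of $|X(j)|^2$ and $|X'(j)|^2$ by $C\prod_iw_{j_i}$. Each set $\mathcal L_\pi$ occurring in $\varepsilon$ satisfies a linear equation with a nonzero, bounded integer coefficient vector. Lemma A.1 and Minkowski's inequality thus give $\|\varepsilon\|_{L^{m_k}}\le C/P$.

Taking expectations in (2.9) proves (2.7). For (2.8), apply (A.2) in the filter variables, insert (2.9), and average over $x,y$. The same argument with one tree and $X=X'=x^{\otimes\ell}$ gives (2.6). ∎

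We can now state the general lower bound. The dataset enters through its spread and through the frame potential $\mathbb E|\langle x,y\rangle|^{2D}$, which is the quantity in Welch's bound [16]. We allow the dataset to depend on a random parameter.

**Theorem 2.7.** *Let $x,y$ be $P$-spread random vectors. Suppose that, conditionally on a random parameter $\theta$, they are independent and identically distributed with values in a set $\mathcal A_\theta$. Then, for every $L\ge1$,*
$$
\max_\theta R_n(\mathcal A_\theta)\ge c\min\Big\{\frac1{\mathbb E|\langle x,y\rangle|^{2D}},\ \min_{1\le k\le n}L^kP^{m_k}\Big\}.
$$

*Proof.* Put $F=\mathbb E|\langle x,y\rangle|^{2D}$ and $\Sigma=\mathbb E[x^{\otimes D}(x^{\otimes D})^{\mathsf H}\mid\theta]$. The range of $\Sigma$ lies in $Y_n(\mathcal A_\theta)$, and $\mathbb E\operatorname{Tr}\Sigma=\mathbb E\|x\|^{2D}\ge1$. For words $p,p'$ of length $k$,
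$$
\begin{aligned}
\mathbb E\operatorname{Tr}G_p&=\mathbb E\|U[p]x\|^{2m_k},\\
\mathbb E\operatorname{Tr}(G_pG_{p'})&=\mathbb E\,\langle U[p]x,U[p]y\rangle^{m_k}\langle U[p']y,U[p']x\rangle^{m_k}.
\end{aligned} \tag{2.10}
$$
Suppose that $L\ge n$. Apply Lemma 2.4 with $k=n$, conditionally on $\theta$. Together with (2.8), it gives $\mathbb E\operatorname{Tr}G_Q\ge1$ and
$$
\mathbb E\operatorname{Tr}G_Q^2\le C\Big(F+\sum_{k=1}^nL^{-k}P^{-m_k}\Big). \tag{2.11}
$$
The claim follows from (2.2).

If $L<n$, take $Q=\{(1,\dots,1)\}$. By (2.6) and (2.7), $\mathbb E\operatorname{Tr}G_Q\ge1-C/P$ and $\mathbb E\operatorname{Tr}G_Q^2\le C(F+1/P)$. For $P\ge2C$, (2.2) gives rank at least $c\min\{1/F,P\}$, which suffices because $L^n\le n^n$. For $P<2C$, the claim only requires rank at least one. Dirac filters achieve this on any nonzero signal. ∎

## 3 Application: Maximal separation capacity on low-dimensional datasets

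### 3.1 From ranks to capacities

For a dataset $E$ of real dimension $t$, the capacity $\mathcal{SC}^t(\Phi)$ is the largest $N$ with the following property [6]. For almost every $N$-tuple in $E$, with respect to $t$-dimensional Hausdorff measure, at least half of the dichotomies are realized by the sign of $\Re\langle\Phi(\cdot),w\rangle$ for some $w$. We consider the two models of [7].

- *Sparse signals.* Let $\Xi$ be a frame of $\mathbb C^M$ in which any $s$ atoms are linearly independent. The pieces of $E$ are the spans $E_S$ of $s$ atoms, and $t=2s$.
- *Polynomially parametrized sets.* The pieces are disjoint sets $E_j=\psi_j(K_j)$, where $K_j\subset\mathbb R^s$ is compact of positive measure and $\psi_j$ is a polynomial map that is bi-Lipschitz on $K_j$. Here $t=s$.

In both cases there are countably many pieces $\mathcal A$, and [7, Proposition 3.1 and Section 3.3] show that
$$
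\mathcal{SC}^t(\Phi)=2\min_{\mathcal A}\dim_{\mathbb C}\operatorname{span}\big\{(\Phi(x),\overline{\Phi(x)}):x\in\mathcal A\big\}. \tag{3.1}
$$

**Proposition 3.1.** *Every choice of $\chi,g_1,\dots,g_L$ satisfies*
$$
\mathcal{SC}^t(\Phi)\le4\min_{\mathcal A}\sum_{i=0}^nR_i(\mathcal A).
$$
*For almost every choice, $\mathcal{SC}^t(\Phi)\ge2\min_{\mathcal A}R_n(\mathcal A)$, and on sparse signals the upper bound is an equality.*

*Proof.* The dimension in (3.1) is that of the function space spanned by the components of $\Phi$ and their conjugates. Layer $i$ spans a space of dimension at most $r_i(\mathcal A)$, with equality if $\widehat\chi$ has no zeros. This proves both inequalities. On a linear subspace, the substitution $x\mapsto zx$ with $|z|=1$ multiplies layer $i$ and its conjugate by $z^{d^i}$ and $z^{-d^i}$. These characters are distinct, so the spaces form a direct sum. ∎

### 3.2 Sparse signals

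For $P\ge1$, put
$$
\mathcal N(P)=\min\{s^D,\ LP^{m_1},\ L^2P^{m_2},\ \dots,\ L^nP\},
$$
so that $\mathcal N(M)\asymp\min_kN_k$. Let $\Pi_S$ be the orthogonal projection onto $E_S$, written in the frequency domain, and define
$$
P(\Xi)=\inf_S\frac{s}{\max_j\Pi_S(j,j)}\in[s,M].
$$
The standard basis has $P(\Xi)=M$, and the Fourier basis has $P(\Xi)=s$.

**Upper bound on $\mathcal{SC}^{2s}(\Phi)$.** Suppose that, for some $S$, the sumsets $H_0,\dots,H_n$ of Lemma 2.2 have at most $P'$ elements. For $i\le n$, that lemma bounds $R_i(E_S)$ by $s^{d^i}$ and by $L^k(P')^{d^{i-k}}$ for all $k\le i$. In particular $R_i(E_S)\le L^iP'$, and it follows that $R_i(E_S)\le\mathcal N(P')$. Hence
$$
\mathcal{SC}^{2s}(\Phi)\le4(n+1)\,\mathcal N(P'). \tag{3.2}
$$
One may always take $P'=M$. For the Fourier basis, choosing $S$ to be an interval allows $P'=Ds$.

**Lower bound on $\mathcal{SC}^{2s}(\Phi)$.** Let $x,y$ be independent Gaussian vectors with covariance $\Pi_S/s$. They are $P(\Xi)$-spread. By unitary invariance, $\Sigma_S=\mathbb E\,x^{\otimes D}(x^{\otimes D})^{\mathsf H}$ is a multiple of the projection onto $Y_n(E_S)$, which has dimension $N_0$. Moreover,
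$$
1\le\operatorname{Tr}\Sigma_S=\mathbb E\|x\|^{2D}\le D!,\qquad \mathbb E|\langle x,y\rangle|^{2D}=\frac{(\operatorname{Tr}\Sigma_S)^2}{N_0}\asymp s^{-D}. \tag{3.3}
$$

**Theorem 3.2.** *For all $L,M,s$ and every $\Xi$, almost every choice of filters maximizes $\mathcal{SC}^{2s}(\Phi)$, and the maximum satisfies*
$$
c\,\mathcal N(P(\Xi))\le\max\mathcal{SC}^{2s}(\Phi)\le C\,\mathcal N(M).
$$
*It has order $\mathcal N(M)$ for the standard basis and for almost every finite frame. It has order $\mathcal N(s)$ for the Fourier basis.*

*Proof.* Combine Proposition 3.1, (3.2), (3.3), and Theorem 2.7. It remains to treat almost every frame. The number $r_n(E_S)$ is the rank of a matrix that depends polynomially on the atoms and the filters. For almost every finite frame, each $R_n(E_S)$ is therefore at least its value on any $s$ standard basis vectors. ∎

Up to constants, the standard basis thus gives the largest capacity among all frames $\Xi$, and the Fourier basis gives the smallest.

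**The leading constant.** For the standard basis, the Wick expansion of (2.10) has nonnegative terms. The estimate (2.8) therefore constrains each term separately, which lets us isolate the dominant ones.

**Lemma 3.3.** *Let $\Xi$ be the standard basis and $\Sigma=\Sigma_S$. Fix $1\le k\le n$, and put $\ell=d^k$ and $m=m_k$. If $M\to\infty$ and $M=o(s^\ell)$, then, uniformly in $S$ and in the words $p,p'$ of length $k$,*
$$
\mathbb E\operatorname{Tr}(G_pG_{p'})=\big(m!\,A_k^{2m}\,\mathbb 1_{\{p=p'\}}+o(1)\big)M^{-m}.
$$

*Proof.* Use the forest with $m$ trees carrying $p$ and $m$ trees carrying $p'$. Let $I_1,I_2$ be the two corresponding sets of $D$ leaves. Apply (2.5) to (2.10), with $X=x^{\otimes D}\otimes y^{\otimes D}$ and $X'=y^{\otimes D}\otimes x^{\otimes D}$. Then apply (A.1) to $x$ and $y$, using
$$
\mathbb E\,x(j)\overline{x(j')}=\frac1{Ms}\sum_{t\in S}\zeta^{t(j'-j)},
$$
where $\zeta$ is the primitive $M$th root of unity in the DFT. We obtain $\mathbb E\operatorname{Tr}(G_pG_{p'})=\sum_{\pi,\sigma}\Omega_{\pi\sigma}$. Here $\pi$ is a pairing, $\sigma$ is a permutation of the leaves exchanging $I_1$ and $I_2$, and
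$$
\Omega_{\pi\sigma}=M^{-2D}\,\mathbb E_t\sum_{j\in\mathcal L_\pi}\zeta^{\sum_it_i\,b_i\cdot j},\qquad b_i=\mathbf 1_{\pi i}-\mathbf 1_{\sigma i},
$$
with $t$ uniform in $S^{2D}$. Since $\mathcal L_\pi$ is a group,
$$
\Omega_{\pi\sigma}=\frac{|\mathcal L_\pi|}{M^{2D}}\ \mathbb P_t\Big(\sum_it_i\,b_i\cdot j=0\text{ for all }j\in\mathcal L_\pi\Big)\ \ge0 . \tag{3.4}
$$

*Size of a term.* Let $W\subseteq\mathbb Q^{2D}$ be the span of the $a_v$, let $\alpha=\dim W$, and let $\tau$ be the rank of the $b_i$ modulo $W$. Fix a basis $(j^{(h)})_h$ of the lattice $W^\perp\cap\mathbb Z^{2D}$. Its reduction modulo $M$ lies in $\mathcal L_\pi$, and the integer matrix $(b_i\cdot j^{(h)})_{h,i}$ has rank $\tau$. Lemma A.1, applied to both factors of (3.4), gives
$$
\Omega_{\pi\sigma}\le CM^{-\alpha}s^{-\tau}. \tag{3.5}
$$

Consider for a moment the special case in which $s$ is odd and large, $S$ is the interval of length $s$ centered at zero, and $M\in[s^\ell,2s^\ell]$ is prime. The $j^{(h)}$ then form a basis of $\mathcal L_\pi$. The equations $\sum_it_i\,b_i\cdot j^{(h)}=0$ define a fixed lattice of rank $2D-\tau$, which has at least $cs^{2D-\tau}$ points in $S^{2D}$. Thus $\Omega_{\pi\sigma}\ge cs^{-\ell\alpha-\tau}$.

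In this special case, (2.8), (3.3), and the Cauchy–Schwarz inequality bound the sum of all terms by $Cs^{-\ell m}$. The terms are nonnegative, so letting $s\to\infty$ yields
$$
\alpha+\tau/\ell\ge m. \tag{3.6}
$$
The integers $\alpha,\tau$ do not depend on $M$ or $S$, so (3.6) holds in general. Under the hypotheses of the lemma, (3.5) and (3.6) show that $\Omega_{\pi\sigma}=o(M^{-m})$ unless $\tau=0$ and $\alpha=m$.

*The remaining terms.* Suppose that $\tau=0$ and $\alpha=m$. Let $\sigma\mathbf 1_v$ denote the indicator of the image under $\sigma$ of the leaves at or below $v$. All $b_i$ lie in $W$, so induction on the height gives
$$
\mathbf 1_{\pi v}-\sigma\mathbf 1_v\in W\qquad\text{for every vertex }v.
$$
For the roots of the first $m$ trees, these vectors are $\mathbf 1_v-\sigma\mathbf 1_v$. They have disjoint supports of size $2\ell$ and hence form a basis of $W$. Consequently, a nonzero element of $W$ has at least $2\ell$ nonzero entries, with equality only for multiples of these basis vectors.

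If $v$ is not a root, $\mathbf 1_{\pi v}-\sigma\mathbf 1_v$ has at most $2\ell/d$ nonzero entries, so it vanishes. If $\tilde v$ is the root of one of the last $m$ trees, then $\mathbf 1_{\tilde v}-\sigma\mathbf 1_{\tilde v}$ has exactly $2\ell$ nonzero entries, so it is the negative of a basis vector. It follows that $\sigma$ matches the first $m$ trees with the last $m$ trees and maps each tree isomorphically onto its partner. Away from the roots, $\pi$ is given by these isomorphisms. As $\pi$ preserves labels, this forces $p=p'$.

Conversely, if $p=p'$, there are $m!\,A_k^{2m}$ such pairs $(\pi,\sigma)$. For each of them, all $b_i$ vanish and $\mathcal L_\pi$ is defined by the $m$ equations $j_v=j_{\tilde v}$ between matched roots. Hence $\Omega_{\pi\sigma}=M^{-m}$. ∎

**Theorem 3.4.** *Let $\Xi$ be the standard basis, and fix $k\in\{0,\dots,n\}$. Consider any sequence of parameters with $M\to\infty$ and $N_k=o(N_i)$ for all $i\ne k$. Then, uniformly in $S$,*
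$$
R_n(E_S)=(1-o(1))N_k .
$$
*If also $L,s\to\infty$, then*
$$
\max\mathcal{SC}^{2s}(\Phi)=(4+o(1))N_k .
$$
*Both statements hold for almost every finite frame $\Xi$ as well.*

*Proof.* Lemma 2.2 gives $R_n(E_S)\le N_k$. For the lower bound, take an arbitrary sequence of supports $S$. After passing to a subsequence, $L$ is constant or tends to infinity.

*The case $k=0$.* If $L$ is constant, then $N_0=o(M)$. Use the single word $(1,\dots,1)$ and $\Sigma=\Sigma_S$. By (2.2), (2.6), (2.7), and (3.3),
$$
R_n(E_S)\ge\frac{(A_n\operatorname{Tr}\Sigma_S-C/M)^2}{(A_n\operatorname{Tr}\Sigma_S)^2/N_0+C/M}=(1-o(1))N_0 .
$$

If $L\to\infty$, fix an integer $b$ and form $b$ batches of $\lfloor L/b\rfloor$ filters. For one batch and $\Sigma=\Sigma_S$, the right side of (2.11) is eventually at most $C/N_0$, with $C$ independent of $b$.

Let $Z\subseteq Y_n(E_S)$ be a subspace of dimension $zN_0$, and replace $\Sigma_S$ by $\Sigma=\Pi_Z/N_0\preceq\Sigma_S$, where $\Pi_Z$ is the projection onto $Z$. This does not increase $\operatorname{Tr}G_Q^2$, which has the form $\|B\Sigma B^{\mathsf H}\|_F^2$ with $B$ independent of $\Sigma$. Lemma 2.4 gives $\mathbb E\operatorname{Tr}G_Q\ge z$. By (2.2), some batch has rank at least $cz^2N_0$ on $Z$.

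Choose the batches successively, taking $Z$ to be the common kernel of the preceding ones. Each step lowers $z$ by at least $cz^2$. After $b$ steps, the kernel has dimension at most $N_0/(cb)$. Since $b$ is arbitrary, the claim follows.

*The case $k\ge1$.* We treat the two factors in (2.1) separately. Put $m=m_k$ and $\Sigma=\Sigma_S$. The assumption $N_k=o(N_0)$ implies $M=o(s^{d^k})$, so Lemma 3.3 applies.

If $L$ is constant, take $Q=\Lambda^k$. If $L\to\infty$, take the words with distinct letters and use the first inequality in (2.4). Its last sum is at most $C\sum_{i<k}1/N_i=o(1/N_k)$, by (2.8) and (3.3). In both cases $|Q|\sim L^k$ and $N_k\sim L^kM^m/m!$, so Lemma 3.3 gives
$$
\mathbb E\operatorname{Tr}G_Q^2\le(1+o(1))A_k^{2m}/N_k .
$$
By (2.10), Jensen's inequality, and (2.6), $\mathbb E\operatorname{Tr}G_Q\ge(1-o(1))A_k^m$. Hence $(T_p^{\otimes m})_{p\in\Lambda^k}$ has rank $(1-o(1))N_k$ on $Y_n(E_S)$ for some, and therefore almost every, choice of filters. This finishes the case $k=n$.

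For $k<n$, apply the case $k=0$ to a network of depth $n-k$ on all of $\mathbb C^M$. Its cut sizes are $N_k/L^k,\dots,N_n/L^k$. Thus, for almost every choice of filters, $(T_u)_{u\in\Lambda^{n-k}}$ has a kernel of dimension $o(N_k/L^k)$ on the symmetric tensors of order $m$. Almost every choice has both properties at once. Applying $L^k$ copies of the second map after the first then lowers the rank by $o(N_k)$.

Finally, if $L,s\to\infty$, Lemma 2.2 gives $R_i(E_S)=o(\min_jN_j)$ for $i<n$, and Proposition 3.1 yields the capacity. The extension to almost every frame follows as in Theorem 3.2. ∎

Every value of $k$ occurs. For $s=M$ we have $N_k/N_{k-1}\asymp L/M^{(d-1)m_k}$. As $L$ grows, the bottleneck therefore moves from the output layer through all intermediate layers to the input. None of the $n+1$ bounds $R_n\le N_k$ can be improved by a constant factor.

**Exact saturation.** However many filters are used, $\mathcal{SC}^{2s}(\Phi)$ is at most
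$$
\mathcal{SC}_{\max}=4\sum_{i=0}^n\binom{s-1+d^i}{d^i}.
$$
The cuts also locate the number of filters needed for equality. Put $P=P(\Xi)$ and
$$
L_*=\max_{1\le k\le n}\big(s^D/P^{m_k}\big)^{1/k}.
$$

**Theorem 3.5.** *For every $\Xi$, if $L\ge C(1+L_*)\log^C(2M)$, then almost every choice of filters gives $\mathcal{SC}^{2s}(\Phi)=\mathcal{SC}_{\max}$. For the standard and Fourier bases, no choice does so if $L<cL_*$.*

*Proof.* For the second claim, Lemma 2.2 gives, as in (3.2), a support with $R_n(E_S)\le CL^kP^{m_k}$ for all $k\ge1$. If $L<cL_*$, one of these bounds is less than $N_0$.

For the first claim it suffices to prove $R_n(E_S)=N_0$, because $\max\{1,L_*\}$ is nondecreasing in the depth. Let the columns of $B_0$ be an orthonormal basis of $E_S$. Using the letters $1,\dots,n$, put $B_k=T_kB_{k-1}^{\otimes d}$ and $F_k=s^{d^k}$. Write $B_k(j)$ for the $j$th row, and let $\mu_k$ be the least number such that
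$$
\|B_k\|^2\le\mu_k(1+F_k/P),\qquad\|B_k\|_F^2\le\mu_kF_k,\qquad\max_j\|B_k(j)\|^2\le\mu_kF_k/P .
$$
Then $\mu_0\le1$. We claim that $\|\mu_k\|_{L^q}\le C_q\log^C(2M)$ for every fixed $q$.

Condition on $B=B_{k-1}$ and write $\mu=\mu_{k-1}$. For $1\le i\le d$ and $r\in\mathbb Z_M$,
$$
\sum_{j_1+\dots+j_i=r}\|B(j_1)\|^2\cdots\|B(j_i)\|^2\le\mu^iF_{k-1}^i/P. \tag{3.7}
$$
By (A.1), $\mathbb E\|B_k(r)\|^2\le d!\,\mu^dF_k/P$ and $\mathbb E\|B_k\|_F^2\le d!\,\mu^dF_k$. By (A.2) with an exponent of order $\log(2M)$, passing to the maximum over the rows costs a factor $C_q\log^d(2M)$ in $L^q$.

For the operator norm, write $B_k=\sum_j\gamma_k(j_1)\cdots\gamma_k(j_d)V_j$, where the only nonzero row of $V_j$ is $B(j_1)\otimes\dots\otimes B(j_d)$, in position $j_1+\dots+j_d$. Consider the matrices $V_{[I]}$ of Lemma A.2, up to zero rows and relabeling. If $|I|=d$, then $V_{[I]}$ is $B^{\otimes d}$. If $|I|=d-i<d$, it is $B^{\otimes(d-i)}\otimes B'$, where the rows of $B'$ have disjoint supports and squared norms given by the left side of (3.7). Since $1+F_{k-1}/P\le2F_{k-1}$, in all cases
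$$
\|V_{[I]}\|^2\le C\mu^d(1+F_k/P).
$$
Lemma A.2 now gives $\|\mu_k\|_{L^q}\le C_q\log^d(2M)\|\mu_{k-1}^d\|_{L^q}$, which proves the claim.

Let $\Sigma$ be the projection onto a nonzero subspace $Z\subseteq Y_n(E_S)$. Then $\|G_{(1,\dots,k)}\|\le\|B_k\|^{2m_k}$. By Lemma 2.3 and (A.2), $\operatorname{Tr}G_{(1,\dots,k)}$ has $L^2$-norm at most $C\dim Z$. Hence $\omega_0=\dim Z$ and
$$
\omega_k\le C\log^C(2M)\,(1+s^D/P^{m_k})\dim Z,\qquad 1\le k\le n .
$$
By Lemma 2.4 and (2.2), some batch of $\max\{n,\lceil L_*\rceil\}$ filters has rank at least $c\dim Z/\log^C(2M)$ on $Z$. Apply this repeatedly to the common kernel of the preceding batches. Since $N_0\le M^D$, the kernel is zero after $C\log^C(2M)$ batches. ∎

### 3.3 Rectifiable sets

Let now $E$ have pieces $E_j=\psi_j(K_j)$, where $\psi_j$ has degree at most $\nu_j$. Put
$$
\mathcal N_j=\min\Big\{\binom{s+\nu_jD}{s},\ \min_{0\le k\le n}L^kM^{m_k}\Big\}.
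$$

**Upper bound on $\mathcal{SC}^s(\Phi)$.** The entries of $\psi_j^{\otimes d^i}$ are polynomials of degree at most $\nu_jd^i$ in $s$ variables. As in (3.2), Lemma 2.2 gives $R_i(E_j)\le\mathcal N_j$ for $i\le n$, so that
$$
\mathcal{SC}^s(\Phi)\le4(n+1)\min_j\mathcal N_j. \tag{3.8}
$$

**Lower bound on $\mathcal{SC}^s(\Phi)$.** We evaluate the moments at complex points of the parameter space. This leaves the rank unchanged and removes all dependence on the domains $K_j$.

**Theorem 3.6.** *In the space of polynomial maps $\mathbb R^s\to\mathbb C^M$ of degree at most $\nu$, there is a proper algebraic subset $\mathcal Z_\nu$ with the following property. If $\psi_j\notin\mathcal Z_{\nu_j}$ for all $j$, then almost every choice of filters satisfies*
$$
\mathcal{SC}^s(\Phi)\asymp\min_j\mathcal N_j .
$$
*The constants are independent of $L,M,s$, the degrees $\nu_j$, and the sets $K_j$.*

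*Proof.* Fix a piece $\psi(K)$ with degree bound $\nu$. For $z\in\mathbb C^{s+1}$, let $v(z)=\big(\binom{\nu}{\alpha}^{1/2}z^\alpha\big)_{|\alpha|=\nu}$, so that $\langle v(z),v(z')\rangle=\langle z,z'\rangle^\nu$. There is a unique matrix $\theta$ with $\psi(\xi)=\theta v(1,\xi)$ for $\xi\in\mathbb R^s$. Put $\mathcal A_\theta=\{\theta v(z):z\in\mathbb C^{s+1}\}$. A polynomial that vanishes on $K$ is zero, and so is its homogenization. Hence $Y_n(\psi(K))=Y_n(\mathcal A_\theta)$.

Let $\theta$ have independent Gaussian entries of variance $1/M$, as in Kostlan's ensemble [13]. Let $z,z'$ be independent and uniform on the unit sphere of $\mathbb C^{s+1}$, and set $x=\theta v(z)$ and $y=\theta v(z')$. Each coordinate of $x$ is Gaussian of variance $1/M$, so $x$ and $y$ are $M$-spread. Given $z,z'$, the variable $\langle x,y\rangle$ has mean $\langle z,z'\rangle^\nu$ and variance $1/M$. By (A.2),
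$$
\mathbb E|\langle x,y\rangle|^{2D}\le C\big(\mathbb E|\langle z,z'\rangle|^{2\nu D}+M^{-D}\big)=C\bigg(\binom{s+\nu D}{s}^{-1}+M^{-D}\bigg).
$$
Theorem 2.7 gives a matrix $\theta$ and filters for which $r_n(\mathcal A_\theta)\ge c\,\mathcal N_j$. A minor witnessing this rank is a nonzero polynomial in $\theta$, and we take its zero set as $\mathcal Z_\nu$. Proposition 3.1 and (3.8) complete the proof. ∎

In particular, (3.8) is, up to constants, the best upper bound that depends only on the number of filters, the signal length, and the dimension and degrees of the parametrization.

## A Auxiliary estimates

For jointly circularly symmetric Gaussian variables, Wick's formula [10, Chapter 1] reads
$$
\mathbb E\,\xi_1\cdots\xi_N\,\overline{\eta_1\cdots\eta_N}=\sum_{\sigma\in S_N}\prod_i\mathbb E\,\xi_{\sigma i}\overline{\eta_i}. \tag{A.1}
$$
If $V$ is a polynomial of degree at most $N$ in Gaussian variables and their conjugates, hypercontractivity [10, Chapter 5] gives
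$$
\|V\|_{L^q}\le(q-1)^{N/2}\|V\|_{L^2},\qquad q\ge2. \tag{A.2}
$$
By Minkowski's inequality, (A.2) extends to polynomials with values in a Hilbert space.

**Lemma A.1.** *Let $B$ be an integer matrix of rank $\tau$ over $\mathbb Q$. Let $t$ have independent coordinates in $\mathbb Z_M$, each taking any given value with probability at most $1/P$. Then $\mathbb P(Bt=0)\le C_BP^{-\tau}$, with $C_B$ independent of $M$.*

*Proof.* Choose a nonsingular $\tau\times\tau$ submatrix $B_0$, and condition on the coordinates outside its columns. By the Smith normal form, a system $B_0t_0=b$ has at most $|\det B_0|$ solutions modulo $M$. ∎

**Lemma A.2 (Iterated noncommutative Khintchine inequality).** *Let $(V_j)_{j\in\mathbb Z_M^d}$ be matrices with at most $M^D$ rows and columns. For $I\subseteq\{1,\dots,d\}$, let $V_{[I]}$ be the block matrix with $V_j$ in block row $(j_i)_{i\in I}$ and block column $(j_i)_{i\notin I}$. For a standard Gaussian vector $\gamma$ and $q\ge1$,*
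$$
\Big(\mathbb E\Big\|\sum_j\gamma(j_1)\cdots\gamma(j_d)V_j\Big\|^q\Big)^{1/q}\le C_q\log^{d/2}(2M)\max_I\|V_{[I]}\| .
$$

*Proof.* For the decoupled sum $\sum_j\gamma^1(j_1)\cdots\gamma^d(j_d)V_j$, with independent standard Gaussian vectors $\gamma^i$, this is the known inequality [4]; see also [1]. Put $\gamma=d^{-1/2}\sum_i\gamma^i$. The vectors $\gamma^i-d^{-1/2}\gamma$ are jointly circularly symmetric and independent of $\gamma$. The conditional expectation of the decoupled sum given $\gamma$ is therefore $d^{-d/2}$ times the sum in the statement. Jensen's inequality finishes the proof. ∎
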